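# Capacity-Achieving Linear Codes Can Fail in Probabilistic Amplitude Shaping Without a Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding theorems for Probabilistic Amplitude Shaping (PAS) with linear codes usually add a random dither to the parity bits. In practice the parity bits are assumed to be uniform enough without it. This work shows that the assumption can fail for codes that are optimal with the dither. For every rational code rate $R\in(0,1)$ and small $\epsilon>0$ we construct a discrete memoryless channel and systematic binary linear codes whose dual distance is linear in the blocklength. The codes achieve the capacity of the binary-input symmetric channels of capacity $R$ and, with a dither, the capacity of the constructed channel. Without the dither, no matcher and no decoder can exceed a fraction $R+\epsilon$ of that capacity. For uniform amplitudes and codes that are nearly optimal for symbol erasures, a mutual information bound shows that the fraction $R$ is tight. A second family, of low rate, is optimal with a dither on every channel over its alphabet, yet retains an arbitrarily small fraction on one of them. The channels and labelings are built for the purpose and have long labels. Binary-input channels and random bit interleavers are not covered.

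## I. Introduction

PAS concatenates a distribution matcher with a systematic Forward Error Correction (FEC) code, so that an off-the-shelf linear code can be used with a shaped input [2]. Its design rests on the *uniform check bit assumption*: the parity bits behave like uniform bits that are independent of the amplitudes. Coding theorems enforce this by adding a random vector, the *dither*, to the parity. This is the role of the affine ensemble in Amjad's analysis [1, Cor. 2], which follows Gallager [4, Sec. 6.2], and of the random shift in [3].

The same device appears throughout coded modulation, as channel adapters [5], as random cosets [6], and as scrambling for Reed–Muller codes [7]. It is commonly regarded as a convenience of the analysis. It has no effect on channels that are symmetric in the parity bits, and its effect on density evolution vanishes for LDPC ensembles of large check degree [8]. Ahlswede showed that linear codes do not achieve the capacity of general channels [9]. That leaves open whether a given code that is optimal with a dither, and whose symbols are locally uniform and independent, also works without it.

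In this work we show that it need not, at any rational FEC rate. No fixed number of scrambling sequences chosen before the code removes the problem. We also determine how large the loss can be. We are not aware of an earlier example in which a capacity-achieving code of linear dual distance loses a constant fraction of its rate in this way.

The mechanism is multiplicative. A low-degree polynomial, applied symbolwise to the words of an algebraic geometry code, takes few values. A dither destroys this structure. The same property underlies arithmetic secret sharing [12]. The main task is to preserve it while making the code exactly capacity achieving. For this we use random symbol maps as in Thommesen [13] and the small-bias form of the leftover hash lemma [14], [15].

The paper is organized as follows. Sec. II collects tools, and Sec. III defines PAS with and without a dither. Sec. IV gives a coding theorem for systematic subcodes of a structured code. Sec. V treats every FEC rate, and Sec. VI treats codes that are optimal on all dithered channels. Sec. VII gives the complementary guarantees.

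## II. Preliminaries

Logarithms are to base 2. Codes are $\mathbb F_2$-linear, and $\dim$ is the dimension over $\mathbb F_2$ unless a field is indicated. Distances count nonzero symbols. The dual $M^\perp$ is the set of $\mathbb F_2$-linear functionals that vanish on $M$, and $d^\perp(M)$ is its minimum distance. Any $d^\perp(M)-1$ symbols of a uniform word of $M$ are independent and uniform. We write *whp* for "except with probability exponentially small in the blocklength".

### A. Multiplicative Codes

Let $F=\mathbb F_q$, where $q=2^b$ and $b$ is even. For every $N=q^{i/2}(\sqrt q-1)$, $i\ge1$, there is a curve over $F$ with more than $N$ rational points and genus $g\le N/(\sqrt q-1)$ [10]. We call these $N$ *admissible*. The one-point codes of this curve are nested $F$-linear codes $\mathcal G_r\subseteq F^N$, $r\ge0$, with the following properties [11, Ch. 2]:

- $\mathcal G_r$ contains the constant words, and $\dim_F\mathcal G_r\le r+1$.
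- Its minimum distance is at least $N-r$, and $d^\perp(\mathcal G_r)\ge r-2g+2$.
- The symbolwise product satisfies $\mathcal G_r*\mathcal G_{r'}\subseteq\mathcal G_{r+r'}$.

**Lemma 1.** *Let $M\subseteq\mathcal Z^N$ have minimum distance at least $d$. Let $\pi_1,\dots,\pi_N$ be independent random automorphisms of $\mathcal Z$ with $\Pr[\pi_jz=z']\le\theta/|\mathcal Z|$ for all nonzero $z,z'$, where $\theta\ge1$. Apply them symbolwise. Then every $c\neq0$ satisfies*
$$\Pr[c\in\pi M]\le\theta^N|\mathcal Z|^{1-d}. \tag{1}$$

*Proof.* Let $c$ have $w$ nonzero symbols. By the Singleton bound, at most $|\mathcal Z|^{w-d+1}$ words of $M$ have the same support. Each is mapped to $c$ with probability at most $(\theta/|\mathcal Z|)^w$. ∎

### B. Cosets and Lists

Let $\mathcal X=\mathbb F_2^m$. A *source* is a distribution $P_{XY}$ on $\mathcal X\times\mathcal Y$ with $\mathcal Y$ finite, and $(X^n,Y^n)$ consists of independent copies. A *list for* $M\subseteq\mathcal X^n$ is a subset of $\mathcal X^n$ computed from $Y^n$ and the coset $X^n+M$. It *misses* if it does not contain $X^n$.

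Let $\tau(M)$ be the total variation distance between the law of $(Y^n,X^n+M)$ and the law of $Y^n$ paired with an independent uniform coset. Put $\eta(z)=\mathbb E\big[\mathbb E[(-1)^{z(X)}\mid Y]^2\big]$. The Cauchy–Schwarz inequality and Parseval's identity give
$$4\tau(M)^2\le\sum_{z\in M^\perp\setminus\{0\}}\ \prod_{j=1}^n\eta(z_j). \tag{2}$$

**Lemma 2.** *For every $\gamma>0$ there is a list for $M$ of size at most*
$$2^{\,n(H(X|Y)+\gamma)+1-\operatorname{codim}M}$$
*that misses with probability at most $2\tau(M)+2^{-cn}$. Here $c>0$ depends only on $\gamma$ and the source.*

*Proof.* The posterior probability of $x^n$, given $y^n$ and its coset, is $P(x^n|y^n)/P(x^n+M|y^n)$. At the true sequence, the numerator is at least $2^{-n(H(X|Y)+\gamma)}$ whp. The denominator exceeds $2^{1-\operatorname{codim}M}$ with probability at most $2\tau(M)$. List all words whose posterior probability is at least the ratio of these two thresholds. ∎

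## III. PAS With and Without a Dither

As in [1], the channel input is $X=(A,S)$. The amplitude lies in $\mathcal A=\mathbb F_2^{m-p}$ and the parity symbol in $\mathcal S=\mathbb F_2^p$. These terms refer to a partition of the label and need not mean magnitude and sign. The FEC rate is $R=1-p/m$.

A *systematic code* is $\mathcal C=\{(a^n,h(a^n)):a^n\in\mathcal A^n\}$ with $h$ linear. With the *offset* $t^n\in\mathcal S^n$, the encoder transmits
$$X^n=(A^n,\ h(A^n)+t^n).$$
Plain PAS has $t^n=0$, and a fixed scrambler is a prescribed offset. A *dither* is a uniformly random offset known to the receiver.

Suppose $A^n\sim P_A^n$ and a dither is used. Then $X^n$ is i.i.d. with law $P_AP_S$, where $P_S$ is uniform. Knowing the dither is the same as knowing the coset $X^n+\mathcal C$. This motivates the following definition.

**Definition 1.** Let $P_e(\mathcal C,P_{XY})$ be the error probability of the Maximum A Posteriori (MAP) estimate of $X^n$ from $(Y^n,X^n+\mathcal C)$. A sequence of codes *serves* $P_{XY}$ if this probability is exponentially small in $n$. It is *universal* if it serves every source with $H(X|Y)<p$.

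No sequence serves a source with $H(X|Y)>p$ [16]. For dithered PAS, the condition $H(X|Y)<p$ is the condition $H(A)<I(X;Y)$ of [1]. For uniform $X$ and a symmetric channel, $P_e$ is the maximum likelihood error probability of $\mathcal C$ itself.

**Remark 1.** For dithered PAS the estimate maximizes $P_A^n(a^n)P_{Y|X}^n(y^n|x^n)$, which is the decoding rule of [1]. The type class of $P_A$ has probability at least $(n+1)^{-|\mathcal A|}$. Hence the error probability remains exponentially small when $A^n$ is uniform on that class. With a random permuter as in [1], this holds for every distribution on the class.

**Remark 2.** Our converses count channel outputs. Suppose that the channel is deterministic and that, for a given offset, $Y^n$ takes at most $2^{nR_0}$ values as $a^n$ ranges over $\mathcal A^n$. Then $2^{nR_1}$ equiprobable messages are decoded correctly with probability at most $2^{-n(R_1-R_0)}$. This holds for every matcher, permuter and decoder.

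## IV. Systematic Subcodes: Coding Theorem

For a code $M\subseteq\mathcal X^n$, let $M_0$ be the subcode of words with zero amplitudes. If $M$ projects onto $\mathcal A^n$, then
$$\dim M_0=np-\operatorname{codim}M. \tag{3}$$

**Theorem 1.** *Let $M\subseteq M'\subseteq\mathcal X^n$, and let $M$ project onto $\mathcal A^n$. Let $\kappa$ be an integer with $\dim M_0\le\kappa\le\dim M_0'$. There is a random systematic code $\mathcal C\subseteq M'$ with the following properties.*

1. *$\mathcal C$ meets at most $2^\kappa$ cosets of $M$.*
2. *Every functional $z\notin M^\perp$ lies in $\mathcal C^\perp$ with probability at most $|\mathcal A|^{-n}$.*
3. *If a source has lists for $M$ and $M'$ of sizes at most $\Lambda$ and $\Lambda'$, which miss with probabilities $\delta$ and $\delta'$, then*
$$\mathbb E\,P_e\le\delta+\delta'+\Lambda2^{-\kappa}+\Lambda'2^{-\dim M_0'}. \tag{4}$$

*Proof.*

**Code Construction:** Fix a linear map $\sigma:\mathcal A^n\to M$ such that $\sigma(a^n)$ has amplitudes $a^n$. Choose $K$ uniformly among the subspaces of dimension $\kappa$ with $M_0\subseteq K\subseteq M_0'$. Choose a uniformly random linear map $\psi:\mathcal A^n\to K$. Let $\mathcal C$ be the image of $\sigma+\psi$.

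**Decoder:** Look for a unique word $x^n\in X^n+\mathcal C$ that lies in both lists, computed from $Y^n$ and the cosets of $x^n$.

**Analysis:** Property 1 holds because $\mathcal C\subseteq M+K$.

For property 2, condition on $K$. If $z$ is nonzero on $K$, then $z\circ\psi$ is a uniform functional on $\mathcal A^n$. It equals $z\circ\sigma$ with probability $|\mathcal A|^{-n}$. If $z$ vanishes on both $K$ and $\mathcal C$, then it vanishes on $\sigma(\mathcal A^n)+M_0=M$.

For property 3, let $c\in M'\setminus\{0\}$ have amplitudes $a^n$. If $a^n=0$, then $c\notin\mathcal C$. Otherwise $\psi(a^n)$ is uniform on $K$, so
$$\Pr[c\in\mathcal C]=2^{-\kappa}\Pr[c-\sigma(a^n)\in K].$$
This is at most $2^{-\kappa}$. If $c\notin M$, then $c-\sigma(a^n)\in M_0'\setminus M_0$ lies in $K$ with probability at most $2^{\kappa-\dim M_0'}$.

A competing word $X^n+c$ with $c\in M$ lies in the first list of the true word. One with $c\in M'\setminus M$ lies in the second. The union bound gives (4). ∎

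**Corollary 1.** *Let $M,M'$ be random. Suppose that $d^\perp(M)$ is at least a fixed multiple of $n$ and that $M$ projects onto $\mathcal A^n$ whp. Suppose that, for each of countably many sources, the right side of (4) has exponentially small expectation. Then there are $\delta_0>0$ and realizations $\mathcal C_n$, for all large $n$ considered, with $d^\perp(\mathcal C_n)\ge\delta_0n$ that serve all these sources. For each source and large $n$, $P_e$ is at most $n^2$ times that expectation.*

*Proof.* For small $\delta_0$, fewer than $|\mathcal A|^{n/2}$ functionals have weight below $\delta_0n$. Property 2 gives the dual distance whp. Apply Markov's inequality to each of the first $n$ sources and take a union bound. ∎

## V. Every FEC Rate: Coding Theorem and Converse

**Theorem 2.** *Let $R\in(0,1)$ be rational and let $0<\epsilon<1-R$. There are alphabets with FEC rate $R$ and a deterministic channel $W$ of capacity $C=Rm$, attained by the uniform input, with the following property.*

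*Fix an integer $J$ and prescribe $J$ offsets for each $n$. Then there are systematic codes $\mathcal C_n$, for all large $n$, such that:*

1. *$d^\perp(\mathcal C_n)\ge\delta_0n$ for some $\delta_0>0$.*
2. *As binary codes of rate $R$, they have exponentially small error probability on every binary-input memoryless symmetric (BMS) channel of capacity above $R$.*
3. *They correct independent symbol erasures of probability $1-R-\epsilon$ whp.*
4. *With a dither they serve $W$ for every rational $P_A$ that is close enough to uniform and has pairwise distinct probabilities. The rates $H(A)$ come arbitrarily close to $C$.*
5. *With any prescribed offset, the output of $W$ takes at most $2^{n(R+\epsilon)C}$ values.*

*Proof.*

**Parameters:** Put $\zeta=\epsilon R(1-R)/20$ and $\rho=1-(1-R)^2/4$. Choose $L\ge1/\zeta$ such that $k=R(L+1)$ is an integer and $((1+\rho)/2)^L\le1/4$. Put $\mu=k/L\in[R,R+\zeta]$ and $\Delta=2^{kL}$. Choose a multiple $b$ of $2L$ with $2^{b/2}\ge12\Delta/\zeta$. Let $q=2^b$ and $m=(L+1)b$. Then $b\le\zeta m$ and $\zeta b\ge2$.

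**Channel:** Expand elements of $F$ in a fixed binary basis, and write a label as
$$x=(u,\ v+\Gamma u),\qquad u\in F^L,\quad v\in F.$$
The $\mathbb F_2$-linear map $\Gamma:F^L\to F$ is chosen so that
$$\sum_{\chi\ne0}\rho^{\operatorname{wt}(\chi\circ\Gamma)}\le2^{-b}. \tag{5}$$
Here $\chi$ runs over the binary functionals on $F$, and $\operatorname{wt}$ counts bits. Such a map exists because the average of the sum over all $\Gamma$ is at most $2^b((1+\rho)/2)^{Lb}$.

The amplitude consists of the first $\mu b$ bits of each entry of $u$. It has $kb=Rm$ bits.

Split $u=(u',u'')\in F^k\times F^{L-k}$. Let $B(v)$ be the $k\times(L-k)$ matrix whose entries, in some fixed order, are $v,v^2,v^4,v^8,\dots$. The channel is
$$Y=\phi_v(u)=u'+B(v)u''\in F^k. \tag{6}$$
For uniform input, $Y$ is uniform and independent of $v$. Hence $C=kb$.

**Code Construction:** Regard each offset symbol as a label with zero amplitude. Partition the $n$ positions into at most $q^J$ classes according to the $v$-components of the $J$ offsets.

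Let $N$ be the largest admissible length not exceeding $\zeta n/q^J$. Cut each class into *blocks* of length $N$. At most $\zeta n$ positions are left over. Since $N$ is at least a fixed multiple of $n$, the number of blocks is bounded.

Put $r=\lceil(\mu+2\zeta)N\rceil$ and $r'=\lfloor\zeta N/\Delta\rfloor$. As $2g\le\zeta N/(2\Delta)$,
$$d^\perp(\mathcal G_r)\ge(\mu+\zeta)N+1,\qquad d^\perp(\mathcal G_{r'})\ge d':=\frac{\zeta N}{2\Delta}. \tag{7}$$

Choose independent uniform multipliers $\alpha_j\in F\setminus\{0\}$. Lemma 1 applies to them with $\theta=2$. Define three codes, leaving the leftover positions unconstrained:

- $M'$ consists of the words whose $v$-sequence lies in $\mathcal G_{r'}$ on every block.
- $\mathcal U\subseteq(F^L)^n$ consists of the $u$-sequences each of whose $L$ entry sequences lies in $\alpha*\mathcal G_r$ on every block.
- $M$ consists of the words of $M'$ whose $u$-sequence lies in $\mathcal U$.

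By (7), $d^\perp(M)\ge d'$. Moreover,
$$\dim_F\mathcal U\le kn+3\zeta Ln+O(1). \tag{8}$$

Suppose that $M$ does not project onto $\mathcal A^n$. Then, on some block, the dual of $\alpha*\mathcal G_r$ contains one of the fewer than $q^{\mu N}$ nonzero functionals of the amplitude bits of an entry. By (1) and (7), this has probability at most
$$q^{\mu N}\,2^N\,q^{-(\mu+\zeta)N}\le2^{-N}$$
per block. So $M$ projects onto $\mathcal A^n$ whp.

In that case (8) gives $\dim M_0\le4\zeta mn+O(1)$, and (3) gives $\dim M_0'\ge(1-R-\zeta)mn$. We apply Theorem 1 with $\kappa=\lceil7\zeta mn\rceil$.

**Analysis:** For each source we construct a list for $M$ of size at most $2^{6\zeta mn}$, and a list for $M'$ that is exponentially smaller than $|M_0'|$. Both contain $X^n$ whp, where probabilities include the multipliers.

*A list for $M'$.* Suppose that $H(X|Y)<p$ and that the nonzero functionals of $v$ satisfy
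$$\sum_{\chi\ne0}\eta(\chi)\le2^{-b}. \tag{9}$$
Every functional in $M'^\perp$ involves only $v$. The nonzero functionals on one block contribute to (2) at most
$$\sum_{w\ge d'}\binom Nw2^{-bw}\le\sum_{w\ge d'}\Big(\frac{eN2^{-b}}{d'}\Big)^w\le2^{1-d'}.$$
The number of blocks is bounded, so $\tau(M')$ is exponentially small. Lemma 2 and (3) give the required list.

*BMS channels.* Every BMS channel of capacity above $R$ can be degraded to a finite mixture of binary symmetric channels that has rational parameters and capacity $I\in(R,(1+R)/2)$. It suffices to treat these countably many channels with uniform input. For them $H(X|Y)=m(1-I)<p$.

Let $\xi$ be the posterior mean of one $\pm1$-valued input. The binary entropy function is at most $2\sqrt{x(1-x)}$, so $1-I\le\sqrt{1-\mathbb E\xi^2}$. Hence $\mathbb E\xi^2\le\rho$. The functional $\chi(v)$ is a parity of at least $\operatorname{wt}(\chi\circ\Gamma)$ label bits. Thus (5) implies (9).

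For the list for $M$, consider one entry of $u$ on one block. Since $I>R$, it lies whp in a set of at most $q^{(1-R)N}$ words determined by the outputs. By (1), the expected number of other members of this set in its coset of $\alpha*\mathcal G_r$ is at most
$$q^{(1-R)N}\,2^N\,q^{1-N+r}\le q^{3.5\zeta N+2}.$$
By Markov's inequality, there are whp at most $q^{4\zeta N}$ candidates. Allowing all $v$-sequences and all leftover symbols gives a list of size at most
$$q^{4\zeta Ln}\,q^n\,2^{\zeta mn}\le2^{6\zeta mn}.$$

*Symbol erasures.* It suffices to treat the larger erasure probability $1-R-4\zeta$. Whp each block has more than $r$ unerased symbols, and these determine $u$ on the block, given its coset. This gives a list for $M$ of size at most $q^n2^{\zeta mn}$. Whp at most $(1-R-3\zeta)n$ symbols are erased in total. The set of all their completions is then a sufficiently small list for $M'$.

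*The channel $W$ with a dither.* The left side of (9) is continuous in $P_A$ and vanishes for uniform $P_A$. So (9) holds near the uniform distribution.

Let $P_A$ have positive, pairwise distinct probabilities. Data processing for the divergence from the uniform distribution gives $H(Y)\ge H(A)$, with equality only if $A$ is a function of $Y$. Both variables take $2^{kb}$ values, so $Y$ would then be a function of $A$. This is false, because changing a parity bit of $u'$ with $v$ fixed changes $Y$. Hence $H(A)<H(Y)=I(X;Y)$, that is, $H(X|Y)<p$.

It remains to construct the list for $M$. Consider the $F$-linear map
$$\Phi_{v^n}:\mathcal U\to F^{kn},\qquad u^n\mapsto(\phi_{v_j}(u_j))_{j=1}^n.$$
With a dither, the $v_j$ are independent and uniform. We claim that whp
$$\operatorname{rank}\Phi_{v^n}\ge(1-\zeta)kn. \tag{10}$$

First replace the maps $\phi_{v_j}$ by arbitrary $k\times L$ matrices. At the $j$th position of a block, select the entries $j+1,\dots,j+k$ modulo $L$. At a leftover position, select any $k$ entries. Each entry is selected at most $\mu N+k$ times per block. By (7), the resulting map has rank $kn$ for large $n$.

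The rank is therefore $kn$ for matrices with indeterminate entries. Row operations show that it is also $kn$ for matrices $[\,I\mid B_j\,]$ with indeterminate $B_j$.

Now substitute $B_j=B(v_j)$ for $j=1,\dots,n$ in turn. Before step $j$, take a nonzero minor of maximal size. It is multilinear in the entries of $B_j$, and distinct multilinear monomials become distinct powers of $v_j$. So the minor becomes a nonzero polynomial in $v_j$ of degree less than $\Delta$.

The rank thus drops with conditional probability at most $\Delta/q\le\zeta/2$. It drops by at most $k$, since only $k$ rows change. Azuma's inequality proves (10).

List the words of $X^n+M$ that produce $Y^n$ and whose $v$-sequence satisfies (10). By (8), there are at most
$$q^n\,q^{4\zeta Ln+O(1)}\le2^{6\zeta mn}.$$
Corollary 1 now gives statements 1–4.

**Converse:** Fix one of the prescribed offsets. Its $v$-component is constant on each block. Hence the transmitted $v$-sequence lies in $\mathcal G_{r'}$ on each block, and every entry of $B(v)$ lies in $\mathcal G_{\Delta r'}$. On a block, $\Phi_{v^n}$ therefore maps $\mathcal U$ into $(\alpha*\mathcal G_{r+\Delta r'})^k$. Counting the leftover positions as well,
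$$\operatorname{rank}\Phi_{v^n}\le(\mu+4\zeta)kn+O(1). \tag{11}$$

Let $\mathcal O$ be the set of possible outputs. For large $n$,
$$
\begin{aligned}
\log|\mathcal O|&\overset{(a)}{\le}\kappa+bn+(\mu+4\zeta)kbn+O(1)\\
&\overset{(b)}{\le}\Big(R+5\zeta+\frac{8\zeta}R\Big)nC+O(1)\\
&\overset{(c)}{\le}(R+\epsilon)nC,
\end{aligned}
$$
where

- (a) counts at most $2^\kappa$ cosets of $M$ and at most $q^n$ sequences $v^n$. Once both are fixed, the output lies in one coset of $\Phi_{v^n}(\mathcal U)$, and (11) applies.
- (b) uses $b\le\zeta m$, $\mu\le R+\zeta$ and $C=kb=Rm$.
- (c) follows from the choice of $\zeta$. ∎

The parity symbols of these codes look uniform on every small set of positions.

**Corollary 2.** *Let $d^\perp(\mathcal C_n)\ge\delta_0n$, and let $A^n\sim P_A^n$, where $P_A$ has full support. There is $\delta_1>0$ such that, for every offset, any $\lfloor\delta_1n\rfloor$ transmitted symbols are exponentially close in total variation to being i.i.d. with law $P_AP_S$.*

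*Proof.* Compare Fourier coefficients on the chosen positions. They agree for functionals that involve only amplitudes.

For a functional $(z_A,z_S)$ with $z_S\ne0$, the coefficient of the product law is zero. On transmitted words, the functional equals $(z_A+z_S\circ h)(A^n)$ plus a constant. Since $(z_S\circ h,z_S)$ is a nonzero element of $\mathcal C_n^\perp$, this expression involves at least $(\delta_0-\delta_1)n$ amplitudes.

The coefficient is therefore at most $\beta^{(\delta_0-\delta_1)n}$ in absolute value, where $\beta=\max_{z\ne0}|\mathbb E(-1)^{z(A)}|<1$. Sum over the at most $2^{m\delta_1n}$ functionals and take $\delta_1$ small. ∎

## VI. Universal Codes: Coding Theorem and Converse

The codes of Theorem 2 are optimal on BMS channels and on one dithered channel. At low FEC rates, even optimality on all dithered channels does not prevent the failure.

For even $L$, let $\mathcal X=F^L$ and take the first entry as the amplitude. Then $R=1/L$ and $p=(L-1)b$. Define the quadratic form
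$$Q(x)=x_1x_2+x_3x_4+\dots+x_{L-1}x_L.$$

**Theorem 3.** *Let $L\ge6$ be even and $0<\epsilon<1$. For every sufficiently large even $b$ there is a universal sequence of systematic codes, indexed by the large admissible lengths $n$, whose dual distance is linear in $n$. On the channel $Y=Q(X)$, which has capacity $b$:*

1. *With a dither, PAS achieves the rate $\log(2^b-1)$.*
2. *With zero offset, the output takes at most $2^{n(4+\epsilon)Rb}$ values.*

*Proof.*

**Code Construction:** Put $\zeta=\epsilon/4$, assume $\zeta b\ge4$, and let
$$r=\lceil(2+\zeta)n/L\rceil+2g.$$
Let $\pi_1,\dots,\pi_n$ be independent uniform elements of the orthogonal group of $Q$. Put $M=M'=\pi(\mathcal G_r^L)$, where $\mathcal G_r^L$ is the set of words whose $L$ entry sequences all lie in $\mathcal G_r$.

By Witt's theorem [17, Ch. 7], the orbits of this group on nonzero vectors are the level sets of $Q$ with the origin removed. The level sets have $q^{L-1}-q^{L/2-1}$ elements for nonzero values and $q^{L-1}+q^{L/2}-q^{L/2-1}$ elements for the value zero. So Lemma 1 applies with $\theta=2q$.

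Identify functionals with vectors through the trace of the polar form of $Q$. The maps $\pi_j$ preserve this form, so $M^\perp=\pi((\mathcal G_r^\perp)^L)$. Its minimum distance is at least $(2+\zeta)n/L+1$. Hence every $z\neq0$ satisfies
$$\Pr[z\in M^\perp]\le(2q)^nq^{-(2+\zeta)n}\le2^{-(b+3)n}. \tag{12}$$

There are $2^{bn}$ functionals of the amplitudes, so $M$ projects onto $\mathcal A^n$ whp. We apply Theorem 1 with $\kappa=\dim M_0$.

**Analysis:** First suppose that $p-1<H(X|Y)<p$. Let $f_{y^n}$ be the posterior $P(\cdot|y^n)$ with all values above $2^{-n(p-1)}$ replaced by zero. The expected discarded mass is exponentially small. By (12) and Parseval's identity,
$$\mathbb E\sum_{z\in M^\perp\setminus\{0\}}\hat f_{y^n}(z)^2\le2^{-(b+3)n}\,2^{mn}\,2^{-n(p-1)}=2^{-2n}.$$
As in (2), it follows that $\mathbb E\,\tau(M)$ is at most $2^{-n}$ plus the expected discarded mass. By Lemma 2 and (3), the right side of (4) has expectation at most $2^{-cn}$ for large $n$.

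The source enters this estimate only through Chernoff bounds for $-\log P(X^n|Y^n)$. The quantities $\mathbb E[P(X|Y)^{\lambda}]$, $|\lambda|<1$, are continuous in $P_{XY}$. Hence $c>0$ can be chosen locally uniformly in $P_{XY}$.

Apply Corollary 1 to all rational sources with $p-1<H(X|Y)<p$. For any other source $P$ in this range, take a nearby rational $P'$ with $P\le2^{c/2}P'$ entrywise. Under $P$, the decoder for $P'$ errs with probability at most $n^22^{-cn/2}$.

Now consider any source with $H(X|Y)<p$. Let $X'$ be uniform and independent of $(X,Y)$, and put $Y'=(Y,X+X')$. The source $(X',Y')$ has the same conditional entropy and the same $P_e$. Erasing $Y'$ with a suitable probability moves the conditional entropy into $(p-1,p)$ and cannot decrease $P_e$. The sequence is therefore universal.

For statement 1, let $A$ be uniform on $F\setminus\{0\}$. Then $Q(X)$ is uniform, so $H(A)<b=I(X;Y)$.

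**Converse:** Since $Q(\pi_jx)=Q(x)$, the output of every codeword lies in $\mathcal G_{2r}$. For large $b$ and $n$,
$$\dim_F\mathcal G_{2r}\le(4+2\zeta)\frac nL+4g+3\le(4+\epsilon)\frac nL.$$
This proves statement 2. ∎

The failure is not confined to deterministic channels.

**Corollary 3.** *For every $\epsilon>0$ there are an equispaced ASK constellation, a labeling, a noise variance and codes as in Theorem 3 with the following property on the additive white Gaussian noise channel. Dithered PAS achieves a rate $b$ within 2 bits of the Gaussian capacity at the same power. With zero offset, the error probability tends to one at every rate above $\epsilon b$.*

*Proof.* Sort the $q^L$ labels by their value of $Q$, and assign them to consecutive points of a centered constellation with spacing 1. Let the noise have standard deviation $s=q^{L-1}/8$.

For uniform input, the Gaussian capacity at the same power is less than $b+2$. The Ozarow–Wyner bound [18] gives
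$$I(X;Y)\ge Lb-\tfrac12\log\big(2\pi e(s^2+1/12)\big)>b.$$
The strict inequality survives a sufficiently fine output quantization. By universality, dithered PAS achieves the rate $b$.

Each level set of $Q$ lies in an interval of length at most $2q^{L-1}=16s$. The supremum of the channel densities over such an interval has integral at most $1+16/\sqrt{2\pi}<8$. With zero offset, the codewords lie in at most $2^{5bn/L}$ products of these intervals. At rate $R_1$, the probability of correct decoding is therefore at most $2^{n(5b/L+3-R_1)}$. Take $L$ and then $b$ large. ∎

With an amplitude distribution of restricted support, the FEC rate can also be high.

**Corollary 4.** *For every $\epsilon>0$ there are universal codes of FEC rate at least $1-\epsilon$, a channel of capacity $C$, and a capacity-achieving input $P_AP_S$ with the following property. Dithered PAS achieves $H(A)\ge(1-\epsilon)C$. With zero offset, no matcher with outputs in $(\operatorname{supp}P_A)^n$ achieves more than $\epsilon C$.*

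*Proof.* Start from Theorem 3 with $L$ and $b$ large. Append to the amplitude a long string $\tilde a$ that the channel ignores. Replace the parity by $h(a^n)+\tilde h(\tilde a^n)$, where $\tilde h$ is a uniformly random linear map.

Consider a source with $H(\tilde A,X|Y)<p$. The decoder looks for a conditionally typical word $(\tilde a^n,x^n)$ in the coset such that $x^n$ is the output of the old decoder with side information $(Y^n,\tilde a^n)$.

The true word passes this test whp. It then excludes all competitors with the same $\tilde a^n$. Every other typical word lies in the coset with probability $2^{-np}$. The selection and approximation steps in the proof of Theorem 3 give a universal sequence.

Now let $P_A$ set $\tilde a=0$ and make $a$ uniform on $F\setminus\{0\}$. Both statements of Theorem 3 apply unchanged. ∎

## VII. Guarantees Without a Full Dither

Let $I(W)$ be the mutual information of a discrete memoryless channel $W$ with uniform input.

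**Theorem 4.**

1. *Let $\mathcal C$ be systematic with $d^\perp(\mathcal C)\ge2$. Suppose that some set of at most $(R+\epsilon)n$ symbol positions determines the codeword. For uniform amplitudes, every offset and every $W$,*
$$I(X^n;Y^n)\ge n\big(R\,I(W)-\epsilon m\big). \tag{13}$$
2. *For all $n$, $P_A$, $W$ and $\delta>0$ there is a list of $\lceil m^2n^2/\delta^2\rceil$ offsets with the following property. For every systematic code, the MAP error probability averaged over the list exceeds that of dithered PAS by at most $\delta$.*

*Proof.* For the first part, let $T$ be the given set. Then $H(X_T)=Rmn$, so $|T|\ge Rn$. Hence
$$
\begin{aligned}
I(X^n;Y^n)&\ge I(X_T;Y_T)\\
&\overset{(a)}{=}|T|\,I(W)-D\big(P_{Y_T}\,\big\|\,P_Y^{|T|}\big)\\
&\overset{(b)}{\ge}|T|\,I(W)-(m|T|-Rmn),
\end{aligned}
$$
where

- (a) holds because every transmitted symbol is uniform.
- (b) is data processing for the divergence from the uniform input.

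This proves (13).

For the second part, draw the offsets independently and uniformly. For one code, Hoeffding's inequality bounds the failure probability by $e^{-2m^2n^2}$. There are at most $2^{m^2n^2}$ systematic codes, so some list works for all of them. ∎

**Remark 3.** Consider any codes that satisfy statements 1 and 3 of Theorem 2. For large $n$, some set of at most $(R+2\epsilon)n$ positions determines the codeword. On a channel with $I(W)=Rm$, (13) then guarantees the fraction $R-2\epsilon/R$ of $I(W)$. Theorem 2 gives a channel on which the fraction is at most $R+\epsilon$. For this class of codes and uniform amplitudes, the worst-case fraction of mutual information therefore tends to $R$ as $\epsilon\to0$.

**Remark 4.** The second part of Theorem 4 is Ahlswede's elimination argument [19]. For a fixed channel and tolerance, a scrambler chosen before the code needs a seed of only $2\log n+O(1)$ bits. Theorem 2 shows that a seed of bounded length does not suffice in general.

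## VIII. Future Work

The channels above use long labels and a particular assignment of code bits to symbols. We do not know whether a constant loss is possible on a binary-input channel, with a standard labeling, or after a random bit interleaver. For universal codes of rate $R=1/L$, with $L\ge6$ even and uniform amplitudes, Theorems 3 and 4 leave a factor of four between the upper and lower bounds. It is also open whether universal codes of rate above $1/2$ can fail with uniform amplitudes.

## References

[1] R. A. Amjad, "Information rates and error exponents for probabilistic amplitude shaping," arXiv:1802.05973, 2018.

[2] G. Böcherer, F. Steiner, and P. Schulte, "Bandwidth efficient and rate-matched low-density parity-check coded modulation," *IEEE Trans. Commun.*, vol. 63, 2015.

[3] N. Merhav and G. Böcherer, "Codebook mismatch can be fully compensated by mismatched decoding," arXiv:2206.10123, 2022.

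[4] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[5] J. Hou, P. H. Siegel, L. B. Milstein, and H. D. Pfister, "Capacity-approaching bandwidth-efficient coded modulation schemes based on low-density parity-check codes," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[6] A. Bennatan and D. Burshtein, "Design and analysis of nonbinary LDPC codes for arbitrary discrete-memoryless channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[7] H. D. Pfister, N. Kashyap, J.-F. Chamberland, and G. Reeves, "Reed–Muller codes achieve the symmetric capacity on finite-state channels," arXiv:2604.15295, 2026.

[8] C.-C. Wang, S. R. Kulkarni, and H. V. Poor, "Density evolution for asymmetric memoryless channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[9] R. Ahlswede, "Group codes do not achieve Shannon's channel capacity for general discrete channels," *Ann. Math. Statist.*, vol. 42, 1971.

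[10] A. Garcia and H. Stichtenoth, "On the asymptotic behaviour of some towers of function fields over finite fields," *J. Number Theory*, vol. 61, 1996.

[11] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed. Springer, 2009.

[12] H. Chen and R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," in *Proc. CRYPTO*, 2006.

[13] C. Thommesen, "The existence of binary linear concatenated codes with Reed–Solomon outer codes which asymptotically meet the Gilbert–Varshamov bound," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[14] Y. Dodis and A. Smith, "Correcting errors without leaking partial information," in *Proc. ACM STOC*, 2005.

[15] T. Tsurumaru and M. Hayashi, "Dual universality of hash functions and its applications to quantum cryptography," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[16] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

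[17] D. E. Taylor, *The Geometry of the Classical Groups*. Heldermann, 1992.

[18] L. H. Ozarow and A. D. Wyner, "On the capacity of the Gaussian channel with a finite number of input levels," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[19] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 44, 1978.
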